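\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hyp}{H}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact uniform error and minimax rates for hazard estimation under
censoring and polynomial spatio-temporal $\tau$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies kernel and $k$-nearest neighbors ($k$-NN) estimators of the
marginal hazard of a right-censored spatio-temporal field. Loudy, Pambo Bello, Bouka
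and Nkiet gave almost sure uniform rates for them under exponential $\tau$-dependence.
We allow polynomial decay, with exponent $\theta_\ell$ in direction $\ell$, and show
that the optimal rate for independent data is attainable for all such fields if and only
if $\kappa=\sum_\ell1/\theta_\ell\le1/2$. In this range, boundary included, we find the
exact almost sure asymptotics of the uniform error, uniformly in the bandwidth and for
rectangular windows of any shape. We also determine the minimax rate in supremum norm for
every $\kappa>0$, logarithms included, both with and without a bound on the joint
densities of pairs. The kernel estimator attains it in every case.
\end{abstract}

\section{Introduction}\label{sec1}

Durations recorded at many sites over many periods are usually censored and dependent.
A basic question is how much dependence a nonparametric hazard estimator can tolerate
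before its uniform accuracy deteriorates, and how large the loss is beyond that point.

For independent censored data, the exact almost sure size of the uniform error of kernel
estimators is known from \cite{DS88,DE00}. Results that are uniform in the bandwidth
were developed for independent samples in \cite{EM05,VV11}. Strongly mixing censored
sequences are treated in \cite{Li02}, and maximal deviations for causal time series in
\cite{LW10}.

Less is known for dependence coefficients defined through Lipschitz functions, which
cover non-mixing processes. For $\eta$- and $\tilde\phi$-dependent sequences, the uniform
rates of Ragache and Wintenberger \cite{RW06} lose a logarithmic factor under geometric
decay and a power of the sample size under polynomial decay; these authors ask for the
minimax rates. For the coefficient $\tau$ of Dedecker and Prieur \cite{DP04,DP05},
Lerasle \cite{Le09} obtains adaptively the usual $L^2$ rates for sequences with decay
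exponent larger than $6$. Amiri and Dabo-Niang \cite{AD18} study density estimation for
weakly dependent spatio-temporal fields. The closest work is that of Loudy, Pambo Bello,
Bouka and Nkiet \cite{LPBN}. For $N$ censored observations with exponentially decaying
$\tau$-coefficients, they give the almost sure uniform bound
$O(h^2+\sqrt{\log N/(Nh)})$ and its $k$-NN analogue.

We improve their theorems in three ways. First, exponential decay is replaced by the
polynomial condition $\kappa\le1/2$, and we show that no estimator retains the optimal
rate under a weaker polynomial condition. Second, the upper bound is replaced by an
asymptotic equality with explicit constants. Third, we find the minimax rate for all
polynomial decays. For the coefficient $\tau$ and smoothness larger than one, this
answers the analogue of the question in \cite{RW06}.

The main idea is that $\tau$ is a transport cost, and that disjoint intervals of the
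duration axis have to share this cost. Dependence can therefore inflate the variance
only at a few locations, and the supremum over locations costs almost nothing in the
dependence condition.

Section~\ref{sec2} recalls the estimators, and Section~\ref{sec3} contains the assumptions
and theorems. Section~\ref{sec4} treats an example, Section~\ref{sec5} concludes, and the
proofs are in Section~\ref{sec6}.

\section{Estimation of the marginal hazard of a censored field}\label{sec2}

Let $d\ge0$ and $D=d+1$. An index $i=(i_0,\dots,i_d)\in\mathbb Z^D$ consists of a period
$i_0$ and a site. It carries a duration $\mathcal T_i\ge0$, with density $f$ and distribution
function $F$, and a censoring time $C_i$ independent of $\mathcal T_i$. We observe
\[
Y_i=(X_i,\delta_i)=\bigl(\min(\mathcal T_i,C_i),\one\{\mathcal T_i\le C_i\}\bigr),
\qquad i\in\Lambda=\prod_{\ell=0}^d\{1,\dots,n_\ell\}.
\]
We call $\Lambda$ a window and put $N=|\Lambda|$. Unless stated otherwise, limits are
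taken over all windows as $N\to\infty$, with no condition on the individual sides.

Let $H$ and $\varphi_X$ be the distribution function and density of $X_i$, and let
$f^*(x)=f(x)\PP(C_i\ge x)$. The hazard is $\lambda=f/(1-F)=f^*/(1-H)$. For a kernel $K$
with primitive $\overline K(u)=\int_{-\infty}^uK$, set
\[
\widetilde f_h(x)=\frac1{Nh}\sum_{i\in\Lambda}\delta_iK\Bigl(\frac{x-X_i}h\Bigr),\qquad
\widetilde H_h(x)=\frac1N\sum_{i\in\Lambda}\overline K\Bigl(\frac{x-X_i}h\Bigr).
\]
The two estimators of \cite{LPBN} are
\[
\widetilde\lambda_h(x)=\frac{\widetilde f_h(x)}{1-\widetilde H_h(x)},\qquad
\widehat\lambda(x)=\widetilde\lambda_{\widehat h(x)}(x),
\]
where $\widehat h(x)$ is the $k_N$-th smallest of the distances $|X_i-x|$. An undefined
ratio is set to $0$.

\section{Assumptions and Results}\label{sec3}

\subsection{Weak dependence}

Equip $\mathbb R\times\{0,1\}$ with the metric
$\rho(y,y')=\min(1,|x-x'|+|\delta-\delta'|)$, and its finite powers with the sum of the
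coordinate distances. Let $W$ be the Kantorovich distance: $W(\mu,\nu)$ is the smallest
expected distance in a coupling of $\mu$ and $\nu$, and also the supremum of
$|\mu g-\nu g|$ over $1$-Lipschitz $g$. Following \cite{DP04}, put
$\tau(\mathcal M,Z)=\E\,W(\PP_{Z|\mathcal M},\PP_Z)$. For $0\le\ell\le d$ and $r\ge1$, define
\[
\tau_\ell(r)=\sup_A\frac1{|A|}\,
\tau\bigl(\sigma(Y_i:i_\ell\le0),(Y_i)_{i\in A}\bigr),
\]
where $A$ ranges over the finite nonempty subsets of $\{i:i_\ell\ge r\}$. Thus only sets
separated by a coordinate hyperplane are compared. By the dual formula,
\begin{equation}\label{eq:tau}
\tau(\mathcal M,(Y_i)_{i\in A})\le2\sum_{i\in A}\E\rho(Y_i,Y_i')
\quad\text{if $(Y_i')_{i\in A}$ is independent of $\mathcal M$.}
\end{equation}

\subsection{Assumptions}

Fix $\beta>1$, $M>0$, and a nondegenerate compact interval $\cC$ in the interior of a
compact interval $J$. Write $\|g\|_\cC=\sup_\cC|g|$. The $\beta$-H\"older norm is the
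largest of the supremum norms of the derivatives up to order $\lceil\beta\rceil-1$ and
the H\"older constant, of exponent $\beta-\lceil\beta\rceil+1$, of the last one.

\begin{hyp}
The field $(Y_i)$ is strictly stationary, and $\tau_\ell(r)\le Mr^{-\theta_\ell}$ with
$\theta_\ell>0$ for $0\le\ell\le d$. We put $\kappa=\sum_{\ell=0}^d1/\theta_\ell$.
\end{hyp}
\begin{hyp}
$K$ is Lipschitz and vanishes outside $[-1,1]$, $\int K=1$, and $\int u^jK(u)\,du=0$ for
the integers $1\le j<\beta$.
\end{hyp}
\begin{hyp}
On $J$, the functions $f^*$ and $H$ have $\beta$-H\"older norm at most $M$, and
$1-H\ge1/M$.
\end{hyp}
\begin{hyp}
$\PP(X_i\in I,X_j\in I')\le M|I||I'|$ for all $i\ne j$ and all intervals $I,I'\subset J$.
\end{hyp}

\begin{remark}
With $\beta=2$, and after rescaling the kernel, H2--H4 follow from the assumptions of
\cite{LPBN}. Exponential decay gives H1 with arbitrarily small $\kappa$. The dependence
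condition of \cite{LPBN} is written for $X_i$ and for families ordered in time. Their
blocking argument, however, is applied to sums involving $\delta_i$ and to spatially
separated blocks covering the same periods. We read their condition in the form that
this argument requires, and have stated H1 accordingly.
\end{remark}

\subsection{Results}

The first theorem gives the almost sure rate under polynomial decay. It is uniform in
$h$, so it also applies to bandwidths that depend on the data and on $x$.

\begin{theorem}\label{th1}
Assume H1--H4 with $\kappa\le1/2$, and let $0<\gamma<(1-\kappa)/(1+\kappa)$. There is
$h_0>0$ such that
\[
\sup_{N^{-\gamma}\le h\le h_0}
\frac{\|\widetilde\lambda_h-\lambda\|_\cC}{h^\beta+\sqrt{\log N/(Nh)}}=O(1)
\qquad\text{a.s.}
\]
\end{theorem}

The second theorem identifies the error exactly. Put
\[
u_N(h)=\sqrt{\frac{2\log(1/h)}{Nh}},\qquad
\sigma^2=\frac{\lambda\int K^2}{1-H},\qquad
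\Delta=\frac{(f^*)''+\lambda H''}{2(1-H)}\int u^2K(u)\,du .
\]

\begin{theorem}\label{th2}
In Theorem~\ref{th1}, suppose also that $\beta=2$, that $f^*,H\in C^2(J)$ and that
$f^*>0$ on $\cC$. Let $0<\gamma_0<\gamma$. Almost surely, uniformly in
$h\in[N^{-\gamma},N^{-\gamma_0}]$,
\[
\|\widetilde\lambda_h-\lambda\|_\cC
=\sup_{x\in\cC}\bigl\{h^2|\Delta(x)|+\sigma(x)u_N(h)\bigr\}+o\bigl(h^2+u_N(h)\bigr).
\]
In particular, for $h=c(\log N/N)^{1/5}$,
\[
\Bigl(\frac N{\log N}\Bigr)^{2/5}\|\widetilde\lambda_h-\lambda\|_\cC\longrightarrow
\sup_{x\in\cC}\Bigl\{c^2|\Delta(x)|+\sigma(x)\sqrt{\frac2{5c}}\Bigr\}\qquad\text{a.s.}
\]
\end{theorem}

Both statements have counterparts for the $k$-NN estimator.

\begin{theorem}\label{th3}
Under the assumptions of Theorem~\ref{th1}, let $\varphi_X>0$ on $\cC$,
$k_N\ge N^{1-\gamma}$ and $k_N/N\to0$. Then $\|\widehat\lambda-\lambda\|_\cC=O(r_N)$ a.s.,
where $r_N=(k_N/N)^\beta+\sqrt{\log N/k_N}$. If the assumptions of Theorem~\ref{th2} also
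hold and $k_N\le N^{1-\gamma_0}$, then almost surely
\[
\|\widehat\lambda-\lambda\|_\cC=\sup_{x\in\cC}\Bigl\{
\Bigl(\frac{k_N}{2N\varphi_X(x)}\Bigr)^2|\Delta(x)|
+2\sigma(x)\sqrt{\frac{\varphi_X(x)\log(N/k_N)}{k_N}}\Bigr\}+o(r_N).
\]
\end{theorem}

We now allow any $\kappa$. Let $\cP$ be the class of laws satisfying H1, H3 and H4, and
$\cP'$ the larger class satisfying H1 and H3. Define $h_N$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\toprule
 & class $\cP$ & class $\cP'$\\
\midrule
$0<\kappa\le1/2$ & $(\log N/N)^{1/(2\beta+1)}$ & $N^{-1/(2\beta+1+\kappa)}$\\
$1/2<\kappa<1$ & $N^{-1/(2\beta+2\kappa)}$ & $N^{-1/(2\beta+1+\kappa)}$\\
$\kappa=1$ & $(\log^2N/N)^{1/(2\beta+2)}$ & $(\log^2N/N)^{1/(2\beta+2)}$\\
$\kappa>1$ & $N^{-1/(\beta+\beta\kappa+2\kappa)}$ & $N^{-1/(\beta+\beta\kappa+2\kappa)}$\\
\bottomrule
\end{tabular}
\end{center}
A sequence of windows is \emph{balanced} if $N\to\infty$ and
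$n_\ell\ge c_0N^{1/(\kappa\theta_\ell)}$ for all $\ell$ and some $c_0>0$. When the
$\theta_\ell$ are equal, cubes are balanced. The next theorem says that $h_N^\beta$ is
the minimax rate.

\begin{theorem}\label{th4}
Let $\mathcal Q$ be $\cP$ or $\cP'$, with the corresponding $h_N$.
\begin{enumerate}
\item[(i)] Under H2, for arbitrary windows,
\[
\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{\PP\in\mathcal Q}
\PP\bigl(\|\widetilde\lambda_{h_N}-\lambda\|_\cC>Ah_N^\beta\bigr)=0 .
\]
\item[(ii)] Let $J\subset(0,\infty)$ and let $M$ be large enough. Along any balanced
sequence there is $c>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{N\to\infty}\inf_{\lambda_N^\star}\sup_{\PP\in\mathcal Q}
\PP\bigl(\|\lambda_N^\star-\lambda\|_\cC\ge ch_N^\beta\bigr)\ge\tfrac13 .
\]
\end{enumerate}
\end{theorem}

Finally, the condition $\kappa\le1/2$ is necessary for the almost sure statement itself,
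in which the law does not change with $N$.

\begin{theorem}\label{th5}
Let $\kappa>1/2$, $J\subset(0,\infty)$, and let $M$ be large enough. For every sequence of
estimators $\lambda^\star_N$ on balanced windows, there is a law in $\cP$ under which,
with positive probability,
\[
\limsup_{N\to\infty}\,(N/\log N)^{\beta/(2\beta+1)}\|\lambda_N^\star-\lambda\|_\cC=\infty .
\]
\end{theorem}

\begin{remark}
For $\kappa\le1/2$ we have $(1-\kappa)/(1+\kappa)\ge1/3>1/(2\beta+1)$, so
Theorems~\ref{th1}--\ref{th3} always cover the optimal smoothing parameters. Under
exponential decay every $\gamma<1$ is allowed. The statements in \cite{LPBN} also include
$Nh$ or $k_N$ growing more slowly than every power of $N$, and do not assume
$\varphi_X>0$ for the $k$-NN estimator. We make no claim in those cases.
\end{remark}

\section{Application to a field with polynomial memory}\label{sec4}

Let $(\epsilon_j)$ be independent standard Gaussian variables, and let
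\[
\mathcal T_i=\log(1+e^{V_i}),\qquad V_i=\sum_{j\in\mathbb N^D}c_j\epsilon_{i-j},\qquad
|c_j|\le C(1+|j|)^{-\alpha},
\]
with $\alpha>D/2$ and $c_0\neq0$. Let the $C_i$ be i.i.d.\ exponential and independent of
$(\epsilon_j)$. For $i_\ell\ge r$, deleting the terms with $j_\ell\ge r$ makes $Y_i$ a function
of variables indexed outside the half-space $\{i_\ell\le0\}$. It changes $\mathcal T_i$ by
$O(r^{D/2-\alpha})$ in $L^1$. It changes $\delta_i$ with a probability of the same order,
because $C_i$ has a bounded density. By \eqref{eq:tau}, H1 holds with
$\theta_\ell=\alpha-D/2$.

The marginal laws are smooth on $J\subset(0,\infty)$, which gives H3. The correlations of
$(V_i)$ tend to $0$. None equals $\pm1$ at a nonzero lag, since this would persist at all
multiples of that lag. Hence H4 holds. Theorems~\ref{th1}--\ref{th3} therefore apply when
$\alpha\ge5D/2$, and Theorem~\ref{th4}(i) gives a polynomial uniform rate for every
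$\alpha>D/2$.

\section{Conclusion}\label{sec5}

Temporal and spatial dependence act on the minimax rate through the single number
$\kappa$. With two derivatives and bounded pair densities, the rate is
$(\log N/N)^{2/5}$ for $\kappa\le1/2$, and both estimators then have the same limiting
constants as for independent data. The rate becomes $N^{-1/(2+\kappa)}$ for
$1/2<\kappa<1$, $(\log^2N/N)^{1/3}$ for $\kappa=1$, and $N^{-1/(1+2\kappa)}$ for
$\kappa>1$. Without the bound on pair densities, every polynomial decay costs a power of
$N$. Adaptation to unknown $\beta$ and $\kappa$ is not addressed here.

\section{Proofs}\label{sec6}

The letters $c,C$ denote positive constants that may change from line to line. In
Lemmas~\ref{l1}--\ref{l6} they depend on the law only through the constants in the
assumptions. H1 and H3 are in force throughout; H4 is used only where indicated.

Put $a=1/\kappa$ and $\nu_\ell=a/\theta_\ell$, so that $\sum_\ell\nu_\ell=1$. For $m\ge1$,
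let $q_\ell(m)$ be the smallest element of $\{1,2,4,\dots\}$ that is at least
$m^{\nu_\ell}$. Then
\[
m\le\prod_\ell q_\ell(m)\le2^Dm,\qquad
\tau_\ell(q_\ell(m))\le\tau_\ell(m^{\nu_\ell})\le Mm^{-a}.
\]
Let $\|i\|=\max_\ell|i_\ell|^{1/\nu_\ell}$. At most $3^Dm$ indices satisfy $\|i\|\le m$.
For finite $A$, write $S_A(g)=\sum_{i\in A}\{g(Y_i)-\E g(Y_i)\}$.

Choose a compact interval $J_0$ in the interior of $J$ whose interior contains $\cC$. By H3,
\begin{equation}\label{eq:dens}
\PP(|X_i-u|\le r)\le Cr\qquad(u\in J_0,\ r>0).
\end{equation}
A \emph{cell} is an interval $I=(u,v]$ with $u\in J_0\cup\{-\infty\}$ and $v\in J_0$. Let
$\cG(I)$ be the set of functions
\[
g(x,\delta)=\delta^\iota\int\one\{u<x\le z\}\,\pi(dz),\qquad\iota\in\{0,1\},
\]
where $\delta^0=1$ and $\pi$ is a signed measure on $I\cap J_0$ of total variation at most
$1$. Note that $|g|\le\one_I(x)$. A finite family of cells is \emph{admissible} if no
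point lies in more than three of them.

For $b\le b_0$, with $b_0$ small, the \emph{cells of scale $b$} are
$I_k=((k-1)b,(k+2)b]$, for those $k$ such that $[kb,(k+1)b)$ meets $\cC$. They form an
admissible family of at most $C/b$ cells. Put
$g_{k,z}(x,\delta)=\delta\one\{(k-1)b<x\le z\}$. If $\phi$ is Lipschitz and vanishes
outside $I_k$, then
\begin{equation}\label{eq:rep}
\delta\phi(x)=-\int_{I_k}\phi'(z)g_{k,z}(x,\delta)\,dz .
\end{equation}
This applies to $K_{x,h}(x',\delta)=\delta K((x-x')/h)$ when $x\in[kb,(k+1)b)$ and $h\le b$.

We use two classical results on a sum $Z$ of independent centered variables bounded in
norm by $\varrho$. In the real case, Bernstein's inequality gives
\[
\PP(|Z|>y)\le2\exp\Bigl(-\frac{y^2}{2\Var Z+2\varrho y/3}\Bigr),\qquad
\|Z\|_p\le C\bigl(\sqrt{p\Var Z}+p\varrho\bigr)\quad(p\ge2).
\]
In dimension at most two, let $Z'$ be centered Gaussian with the covariance of $Z$.
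Zaitsev's theorem \cite[Theorem 1.1]{Za87} gives, for every Borel set $E$ with
$y$-neighborhood $E^y$,
\begin{equation}\label{eq:zai}
\PP(Z\in E)\le\PP(Z'\in E^y)+Ce^{-cy/\varrho},
\end{equation}
and the same with $Z$ and $Z'$ exchanged. Here $c$ and $C$ are absolute.

\subsection{Technical Lemmas}

The first lemma expresses the sharing of the transport cost. For a single half-line, it
rests on the comparison between the Kolmogorov and Kantorovich distances used in
\cite{DP05}. The point here is the sum over $k$.

\begin{lemma}\label{l1}
For every admissible family $(I_k)$ and every $\sigma$-field $\mathcal M$,
\[
\sum_k\E\sup_{g\in\cG(I_k)}\bigl|\E(g(Y_i)\mid\mathcal M)-\E g(Y_i)\bigr|^2
\le C\tau(\mathcal M,Y_i).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $Y_i$, let $\mu$ be any law, and let $(Y,Y')$ be an optimal
coupling of $\nu$ and $\mu$. Put $c_k=\E[\rho(Y,Y')\one\{X\in I_k\text{ or }X'\in I_k\}]$.
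Then $c_k\le1$ and $\sum_kc_k\le6W(\mu,\nu)$.

Let $g=\delta^\iota\one\{u<x\le z\}\in\cG(I_k)$ and $0<r\le1$. If $g(Y)\ne g(Y')$, then $X$
or $X'$ lies in $I_k$. If in addition $\rho(Y,Y')<r$, then $\delta=\delta'$ and $X$ is
within $r$ of $u$ or $z$. By Markov's inequality and \eqref{eq:dens},
$|\mu g-\nu g|\le c_k/r+Cr$. Optimizing in $r$ gives $|\mu g-\nu g|\le C\sqrt{c_k}$, and
this extends to $\cG(I_k)$ by integration. Square, sum over $k$, take
$\mu=\PP_{Y_i|\mathcal M}$, and take expectations.
\end{proof}

For an admissible family and a finite set $A$, define
\[
v_k(A)=\sup\bigl\{\Var S_{A'}(g)/|A'|:\ \emptyset\ne A'\subset A,\ g\in\cG(I_k)\bigr\}<\infty .
\]

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(a)] If $m\ge1$ and $\|i-j\|\le m$ on $A$, then $\sum_kv_k(A)$ is at most $C$ for
$\kappa<1$, at most $C\log^2(2m)$ for $\kappa=1$, and at most $Cm^{1-a}$ for $\kappa>1$.
\item[(b)] Let $\kappa<1$ and take the cells of scale $b$. The $j$-th largest of the
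$v_k(A)$ is at most $C(b+b^{r(1-\kappa)}j^{-\kappa})$, with $r=1$ in general and $r=2$
under H4.
\item[(c)] Assume H4 and $\kappa\le1/2$, take the cells of scale $b$, and let
$0<\varepsilon<1/2$. Then $v_k(A)\le Cb$ for all $k$. Moreover, there is a set of at most
$Cb^{-2\varepsilon}$ \emph{bad} indices, not depending on $A$, such that for all other
(\emph{good}) indices $k,l$ and all $g\in\cG(I_k)$, $g'\in\cG(I_l)$,
\[
\bigl|\Cov(S_A(g),S_A(g'))-|A|\Cov(g(Y_0),g'(Y_0))\bigr|\le C|A|b^{1+\varepsilon/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_k=v_k(A)$. For $n,m_0\in\{1,2,4,\dots\}$, put
\[
\alpha_k(n)^2=\sum_\ell\E\sup_{g\in\cG(I_k)}
\bigl|\E(g(Y_0)\mid Y_i,\ i_\ell\le-n^{\nu_\ell})-\E g(Y_0)\bigr|^2,\qquad
w_k(m_0)=\sum_{n\ge m_0}\sqrt n\,\alpha_k(n),
\]
where $n$ runs over powers of two. Lemma~\ref{l1} gives $\sum_k\alpha_k(n)^2\le Cn^{-a}$.
By Minkowski's inequality,
\begin{equation}\label{eq:w}
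\Bigl(\sum_kw_k(m_0)^2\Bigr)^{1/2}\le C\sum_{n\ge m_0}n^{(1-a)/2},
\end{equation}
which is at most $Cm_0^{(1-a)/2}$ when $\kappa<1$.

Fix $A'\subset A$ and $i\in A'$. Let $\Gamma=\Gamma(i,n,\ell)$ be the set of $j\in A'$ such
that $n\le\|i-j\|<2n$, $\ell$ is the first coordinate attaining $\|i-j\|$, and
$j_\ell<i_\ell$. Then $|\Gamma|\le Cn$, and $j_\ell\le i_\ell-n^{\nu_\ell}$ on $\Gamma$.
Conditioning on this half-space and using the Cauchy--Schwarz inequality, we get
\[
|\Cov(g(Y_i),S_\Gamma(g'))|\le C\alpha_k(n)\sqrt{nv_l}
\qquad(g\in\cG(I_k),\ g'\in\cG(I_l)).
\]
For $i\ne j$, exactly one of the relations $j\in\Gamma(i,n,\ell)$, $i\in\Gamma(j,n,\ell)$
holds, for exactly one $(n,\ell)$. Hence
\begin{equation}\label{eq:far}
\frac1{|A'|}\Bigl|\sum_{i,j\in A',\ \|i-j\|\ge m_0}\Cov(g(Y_i),g'(Y_j))\Bigr|
\le C\bigl(w_k(m_0)\sqrt{v_l}+w_l(m_0)\sqrt{v_k}\bigr).
\end{equation}

(a) Take $m_0=1$ and $g=g'$, and note that only the terms $n\le m$ of $w_k$ are needed.
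Taking the supremum over $A'$ and $g$ gives $v_k\le\PP(X_0\in I_k)+Cw_k\sqrt{v_k}$. Thus
$v_k\le C\{\PP(X_0\in I_k)+w_k^2\}$. Now use \eqref{eq:w} with $n\le m$.

(b) The pairs with $\|i-j\|<m_0$ contribute at most $C|A'|(b+m_0b^r)$. As in (a),
\[
v_k\le C\{b+m_0b^r+w_k(m_0)^2\}.
\]
By \eqref{eq:w}, at most $Cm_0^{-a}b^{-r}$ indices satisfy $w_k(m_0)^2>m_0b^r$. Take the
smallest $m_0$ for which this bound is less than $j$. Since $jb^r\le C$, we have
$m_0\le C(jb^r)^{-\kappa}$, and the claim follows.

(c) The first claim is (b) with $j=1$ and $r=2$. Take
$m_0\in[b^{\varepsilon-1},2b^{\varepsilon-1})$, and call $k$ bad if
$w_k(m_0)^2>b^{1+\varepsilon}$. Since $a\ge2$, \eqref{eq:w} gives
$\sum_kw_k(m_0)^2\le Cb^{1-\varepsilon}$, which bounds the number of bad indices. By H4,
the pairs with $0<\|i-j\|<m_0$ contribute at most $C|A|b^{1+\varepsilon}$. For good $k,l$,
the right side of \eqref{eq:far} is at most $Cb^{1+\varepsilon/2}$.
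\end{proof}

A window is \emph{dyadic} if its sides are powers of two. Every window $\Lambda$ lies in
a smallest dyadic window $R$, and $|R|\le2^DN$. There are $O(j^d)$ dyadic windows of
volume $2^j$.

\begin{lemma}\label{l3}
Let $\kappa<1$ and $Z^\iota_\Lambda(u)=S_\Lambda(\delta^\iota\one\{x\le u\})$. For every
$\varepsilon>0$ and $\iota\in\{0,1\}$, we have
$\sup_{J_0}|Z^\iota_\Lambda|=O(N^{1/2+\varepsilon})$ a.s.
\end{lemma}

\begin{proof}
Let $R$ be dyadic with volume $N_0$, and cut $J_0$ into $N_0$ equal parts. Let
$\Lambda\subset R$ be a window and $u$ a division point. By binary expansion,
$\Lambda\times(-\infty,u]$ is a disjoint union of products $Q\times I$. Here $Q$ is a
dyadic subrectangle of $R$, and $I$ is a dyadic subinterval of $J_0$ or the half-line to
the left of $J_0$. There are $O(\log^{D+1}N_0)$ shapes of products, and each is used at
most once.

For each shape, the variances of all the sums $S_Q(\delta^\iota\one_I)$ add up to at most
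$CN_0$, by Lemma~\ref{l2}(a). By monotonicity and \eqref{eq:dens}, passing to arbitrary
$u\in J_0$ adds $O(1)$. So $\max_{\Lambda\subset R}\sup_{J_0}|Z^\iota_\Lambda|$ has $L^2$
norm at most $C\sqrt{N_0}\log^{D+1}N_0$. Markov's inequality and the Borel--Cantelli lemma
finish the proof.
\end{proof}

Next we show that even a large block rarely puts many observations in one cell. This
will allow blocks much larger than those in the usual blocking argument. For the cells
of scale $b$, put $U_B=\max_k\#\{i\in B:X_i\in I_k\}$.

\begin{lemma}\label{l4}
Let $\kappa<1$ and $\varepsilon>0$. For all large $N$, all $b\in[1/N,b_0]$, all rectangles
$B$ with $|B|\le N$, and all $s\ge N^\varepsilon(1+|B|b)$,
\[
\PP(U_B>s)\le N^\varepsilon|B|s^{-1-a}.
\]
\end{lemma}

\begin{proof}
We may assume $s\le N$. Let $1+|B|b\le u\le N$ and $m_j=uN^{j\varepsilon/2}$. Partition $B$
by the grid with meshes $q_\ell(m_0)$ anchored at its lowest corner. In round $j$, replace
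$q_\ell(m_j)$ by $q_\ell(m_{j+1})$, successively for $\ell=0,\dots,d$. These partitions are
nested, and after $G=G(\varepsilon)$ steps the only block is $B$. In the initial blocks,
all counts are at most $2^Du$.

Consider the step of round $j$ in direction $\ell$. A new block $Q$ is a row
$Q_1,Q_2,\dots$ of old blocks, and $|Q|\le2^DN^{\varepsilon/2}m_j$. Let $\mathcal F_t$ be
generated by the $Y_i$ with $i_\ell\le\max_{i'\in Q_t}i'_\ell$, and let it be trivial for
$t\le0$. Put $n_{t,k}=\#\{i\in Q_t:X_i\in I_k\}$ and
\[
E_{Q,k}=\sum_t\bigl|\E(n_{t,k}\mid\mathcal F_{t-2})-\E n_{t,k}\bigr| .
\]
By Lemma~\ref{l1} and Minkowski's inequality, and since $a>1$,
\[
\sum_k\E E_{Q,k}^2\le C|Q|^2m_j^{-a}\le C|Q|N^{\varepsilon/2}u^{1-a}.
\]
Hence $E_{Q,k}\le u$ for all $Q$ and $k$, except with probability
$CN^{\varepsilon/2}|B|u^{-1-a}$.

Fix $s'\ge u$ and put $V_t=\min(n_{t,k}/s',1)$. Since $e^y\le1+2y$ on $[0,1]$, the
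exponential of the partial sums of $V_t-2\E(V_t\mid\mathcal F_{t-2})$ is a supermartingale
along each parity of $t$. Thus, except with probability $2N^{-a-3}$,
\[
\sum_tV_t\le2(C|Q|b+E_{Q,k})/s'+2(a+3)\log N .
\]
There are at most $CN^2$ pairs $(Q,k)$, and $N^{-1-a}\le u^{-1-a}$. So, outside an event
of probability $CN^{\varepsilon/2}|B|u^{-1-a}$, if all old counts are at most $s'$, then
all new counts are at most $Cs'\log N$. After $G$ steps,
\[
\PP\bigl(U_B>(C\log N)^Gu\bigr)\le CGN^{\varepsilon/2}|B|u^{-1-a}.
\]
It remains to take $u=s/(C\log N)^G$.
\end{proof}

Let $R$ be a window, $m\ge1$, and $L\ge1$ an integer. Cut the $\ell$-th axis into intervals
that are alternately long, of length $Lq_\ell(m)$, and short, of length $q_\ell(m)$,
starting with a long one. The products of these intervals, intersected with $R$, are the
\emph{blocks}. The \emph{color} of a block is its pattern of long and short sides. The
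\emph{main} color has only long sides; the other colors together cover at most $D|R|/L$
points. The next lemma is the coupling of \cite{DP04}, applied one direction at a time.

\begin{lemma}\label{l5}
On an extension of the probability space there is a family $(Y_i^*)_{i\in R}$ that has the
same law as $(Y_i)$ on each block, whose blocks of any one color are independent, and
such that $\sum_{i\in R}\E\rho(Y_i,Y_i^*)\le C|R|m^{-a}$.
\end{lemma}

\begin{proof}
For random vectors $Z_1,\dots,Z_n$, replace $Z_n,Z_{n-1},\dots$ in turn by independent
copies inside a $1$-Lipschitz function. This shows that
\[
W\Bigl(\PP_{(Z_1,\dots,Z_n)},\bigotimes_t\PP_{Z_t}\Bigr)
\le\sum_t\tau\bigl(\sigma(Z_1,\dots,Z_{t-1}),Z_t\bigr).
\]
Fix a color, covering $n'$ points. Apply the inequality to its layers in direction $0$,
then inside each layer to the layers in direction $1$, and so on. Since $W$ is subadditive
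over product measures, direction $\ell$ costs at most $n'\tau_\ell(q_\ell(m))$. By the
triangle inequality, the law on this color is within $DMn'm^{-a}$ of the product of its
block laws. Take an optimal coupling for each color.
\end{proof}

Now let $\kappa<1$, $\eta>0$, $|R|=N$ and $b\in[1/N,b_0]$. Apply Lemma~\ref{l5} with
\[
s=N^{\kappa/(1+\kappa)+\eta},\qquad m=sN^{-\eta/2}/b,\qquad L=\lceil\log N\rceil .
\]
A star marks quantities computed from $(Y_i^*)$. Let $\chi$ be the projection of
$\mathbb R$ onto $[-2s,2s]$. For $A\subset R$ and the cells of scale $b$, define
\[
S_A^\circ(g)=\sum_B\bigl\{\chi(S^*_{A\cap B}(g))-\E\chi(S^*_{A\cap B}(g))\bigr\},\qquad
\omega_{A,k}^2=\frac1{3b}\int_{I_k}S_A^\circ(g_{k,z})^2\,dz,
\]
where the sum is over the blocks.

\begin{lemma}\label{l6}
For large $N$, the following statements hold.
\begin{enumerate}
\item[(a)] $\sum_B\E|S^*_{A\cap B}(g)-\chi(S^*_{A\cap B}(g))|^2\le s^2$ for all $A\subset R$,
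all $k$ and all $g\in\cG(I_k)$.
\item[(b)] $\|\omega_{A,k}\|_p\le C(\sqrt{p|A|v_k(R)}+ps)$ for all $p\ge2$.
\item[(c)] Fix $C_0$. With probability at least $1-CN^{-\eta}$, for all $A\subset R$, all
$k$, and all $(C_0/b)$-Lipschitz $\phi$ vanishing outside $I_k$,
\[
|S_A(\delta\phi)|\le\sqrt{3b}\,\|\phi'\|_2\,\omega_{A,k}+Cs,
\]
and also $|S_A(\delta\phi)-S_A^\circ(\delta\phi)|\le Cs$ if $\|\phi'\|_1\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each block satisfies $|B|b\le(2L)^DsN^{-\eta/2}$, and $Ns^{-1-a}=N^{-(1+a)\eta}$.
Integrating the bound of Lemma~\ref{l4}, with $\varepsilon=\eta/4$, gives
\begin{equation}\label{eq:U}
\sum_B\E\bigl[U_B^2\one\{U_B>s\}\bigr]\le CN^{1+\eta/4}s^{1-a}\le s^2N^{-\eta}.
\end{equation}
Since $|S^*_{A\cap B}(g)|\le U_B^*+C|B|b\le U_B^*+s$, applying $\chi$ changes this sum by
at most $U_B^*\one\{U_B^*>s\}$. This proves (a).

The map $\chi$ is $1$-Lipschitz, so it does not increase variances. Bernstein's
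inequality, applied to each color, bounds $\|S^\circ_A(g_{k,z})\|_p$ by the right side of
(b). Jensen's inequality in $z$ then gives (b).

By \eqref{eq:U}, $\sum_B|\E\chi(S^*_{A\cap B}(g))|\le s$, and $\max_BU_B^*\le s$ except
with probability $N^{-\eta}$. In that case $|S_A^*(g)-S_A^\circ(g)|\le s$ for all $A$, $k$
and $g\in\cG(I_k)$. Moreover, since $a>1$,
\[
\frac1{sb}\sum_{i\in R}\E\rho(Y_i,Y_i^*)\le CN^{1+a\eta/2}s^{-1-a}b^{a-1}\le CN^{-\eta}.
\]
The functions $\delta\phi$ are $(C/b)$-Lipschitz for $\rho$. So, except with probability
$CN^{-\eta}$, we have $|S_A(\delta\phi)-S^*_A(\delta\phi)|\le Cs$ for all $A$ and $\phi$.
Now (c) follows from \eqref{eq:rep} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l7}
Assume H4, $\kappa\le1/2$ and $0<\gamma_0<\gamma<(1-\kappa)/(1+\kappa)$. Let $K\ne0$ be any
Lipschitz function vanishing outside $[-1,1]$, and put
$\xi(x,h)=S_\Lambda(K_{x,h})/\sqrt{2Nh\log(1/h)}$. With $x\in\cC$ and
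$h,h'\in[N^{-\gamma},N^{-\gamma_0}]$, the following hold almost surely.
\begin{enumerate}
\item[(a)] $\sup_{x,h}|\xi(x,h)|=O(1)$.
\item[(b)] $\lim_{\varepsilon\to0}\limsup_N\sup_{x,\,|h'/h-1|\le\varepsilon}
|\xi(x,h)-\xi(x,h')|=0$.
\item[(c)] If $f^*>0$ on $\cC$, then for each nondegenerate interval $\cC'\subset\cC$ and
each sign, $\sup_{x\in\cC'}\pm\xi(x,h)/\sqrt{f^*(x)}\to\|K\|_2$ uniformly in $h$.
\end{enumerate}
Parts (a) and (b) use H3 only through \eqref{eq:dens}.
\end{lemma}

\begin{proof}
Normalize $K$ so that $\|K'\|_1=1$. Fix a dyadic window $R$ of volume $N_0$ and a dyadic
number $b\in[N_0^{-\gamma},CN_0^{-\gamma_0}]$. We treat together all $h\in[b/4,b]$ and all
$\Lambda$ whose smallest dyadic window is $R$. Call an event \emph{likely} if it fails with
probability $O(N_0^{-c})$ for some $c>0$. Such probabilities are summable over $(R,b)$, so
it suffices to prove the required bounds on likely events.

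Apply Lemma~\ref{l6} to $R$, with $\eta$ so small that
$\kappa/(1+\kappa)+2\eta\le(1-\gamma)/2$. Then $s\le N_0^{-\eta}\sqrt{N_0b}$. Put
$t=\sqrt{N_0b\log N_0}$. By Lemmas~\ref{l2}(c) and~\ref{l6}(b) and Markov's inequality,
\begin{equation}\label{eq:om}
\PP\bigl(\omega_{A,k}>C(\sqrt{p|A|b}+ps)\bigr)\le e^{-p}\qquad(p\ge2).
\end{equation}

\emph{Step 1: discretization.} Let $R_\ell$ be the sides of $R$. Round each side $n_\ell$
of $\Lambda$ down to a multiple of $\lceil R_\ell/L\rceil$, and keep only the points of the
main color. Call the resulting set the core $\Lambda'$. There are at most $(L+1)^D$ cores,
and $|\Lambda\setminus\Lambda'|\le2DN_0/L$. By \eqref{eq:om} with $p=4\log N_0$, it is
likely that for all $\Lambda$ and $k$,
\[
\omega_{\Lambda,k}\le Ct,\qquad\omega_{\Lambda\setminus\Lambda',k}\le Ct/\sqrt L .
\]
With Lemma~\ref{l6}(c), this proves (a) and shows that, uniformly,
\begin{equation}\label{eq:core}
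S_\Lambda(K_{x,h})=S_{\Lambda'}(K_{x,h})+o(t)=S^\circ_{\Lambda'}(K_{x,h})+o(t).
\end{equation}
Translations and dilations act continuously on $K'$ in $L^2$. Applying
Lemma~\ref{l6}(c) to a difference of two kernels therefore gives
\begin{equation}\label{eq:osc}
|S_\Lambda(K_{x,h})-S_\Lambda(K_{x',h'})|\le t\,\varpi\bigl((|x-x'|+|h-h'|)/b\bigr)+Cs
\end{equation}
for $x,x'$ in the same interval $[kb,(k+1)b)$, where $\varpi$ is deterministic and
$\varpi(0+)=0$. Together with (a), this proves (b). For (c), \eqref{eq:core} and
\eqref{eq:osc} allow us to work with the cores and with a net of $O(L^2/b)$ pairs $(x,h)$
of mesh $b/L$.

\emph{Step 2: upper bound.} Fix $0<\varepsilon<1/2$, and take the bad indices from
Lemma~\ref{l2}(c). By \eqref{eq:om} with $p=3\varepsilon\log(1/b)$, it is likely that
$\omega_{\Lambda',k}\le C\sqrt\varepsilon\,t$ for all cores and all bad $k$, where $C$ does
not depend on $\varepsilon$. Thus $|\xi(x,h)|\le C\sqrt\varepsilon+o(1)$ when
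$x\in[kb,(k+1)b)$ with $k$ bad.

The blocks meeting a core are independent. By Lemma~\ref{l6}(a), the truncation $\chi$
changes the variances and covariances of the sums over a core by at most
$C(s\sqrt{N_0b}+s^2)\le CN_0^{1-\eta}b$. For good $k$, Lemma~\ref{l2}(c), applied in each
block, therefore gives
\begin{equation}\label{eq:var}
V(x,h):=\Var S^\circ_{\Lambda'}(K_{x,h})=Nhf^*(x)\|K\|_2^2\,(1+o(1))
\end{equation}
uniformly. By Bernstein's inequality, for large $N_0$,
\[
\PP\Bigl(|S^\circ_{\Lambda'}(K_{x,h})|>(1+\varepsilon)\sqrt{2V(x,h)\log(1/b)}\Bigr)
\le2b^{1+\varepsilon}.
\]
Sum over the cores and the net, and let $\varepsilon\to0$ along a sequence. This gives the
upper bound in (c).

\emph{Step 3: lower bound.} Fix a core, a value $h$ of the net, and a sign. Consider the
good $k$ that are multiples of $3$ and satisfy $kb\in\cC'$. There are at least $c/b$ of
them. Put $Z_k=\pm S^\circ_{\Lambda'}(K_{kb,h})/\sqrt{V(kb,h)}$. The functions $K_{kb,h}$
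have disjoint supports, so their covariances under the law of $Y_0$ are $O(b^2)$. By
Lemma~\ref{l2}(c) and the truncation estimate of Step~2, there is $c_1>0$ such that the
correlations between the $Z_k$, and their independent summands, are all $O(N_0^{-c_1})$.

Let $y=N_0^{-c_1/2}$ and $z=(1-\varepsilon)\sqrt{2\log(1/b)}$, and let $\overline\Phi$ be
the standard Gaussian tail. A standard Gaussian pair with correlation $O(N_0^{-c_1})$ can
be coupled within distance $y$ of an independent pair, except with probability smaller
than any power of $N_0$. Also $\overline\Phi(z\pm2y)=\overline\Phi(z)(1+O(zy))$, and
$\overline\Phi(z)\ge b^{1-\varepsilon}$ for large $N_0$. Hence \eqref{eq:zai} gives, for
$k\ne l$,
\[
\PP(Z_k>z)=\overline\Phi(z)(1+O(zy)),\qquad
\PP(Z_k>z,\,Z_l>z)\le\overline\Phi(z)^2(1+O(zy)).
\]
Chebyshev's inequality for $\sum_k\one\{Z_k>z\}$ yields
$\PP(\max_kZ_k\le z)\le C(b^\varepsilon+zy)$. There are only $O(L^{D+1})$ choices of core,
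$h$ and sign, so it is likely that $\max_kZ_k>z$ for all of them. By
\eqref{eq:core}--\eqref{eq:var}, letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

We have
\begin{equation}\label{eq:dec}
\widetilde\lambda_h-\lambda
=\frac{\widetilde f_h-f^*+\lambda(\widetilde H_h-H)}{1-\widetilde H_h}.
\end{equation}
The means of $\widetilde f_h(x)$ and $\widetilde H_h(x)$ are $\int K(u)f^*(x-hu)\,du$ and
$\int K(u)H(x-hu)\,du$. By Taylor's formula, both biases are $O(h^\beta)$ on $\cC$.
Furthermore,
\begin{equation}\label{eq:Z}
\begin{aligned}
N(\widetilde H_h-\E\widetilde H_h)(x)&=\int K(u)Z^0_\Lambda(x-hu)\,du,\\
Nh(\widetilde f_h-\E\widetilde f_h)(x)&=S_\Lambda(K_{x,h})=\int K'(u)Z^1_\Lambda(x-hu)\,du .
\end{aligned}
\end{equation}
By Lemma~\ref{l3}, $\|\widetilde H_h-\E\widetilde H_h\|_\cC=O(N^{-1/2+\varepsilon})$ a.s.,
uniformly in $h\le h_0$. For small $\varepsilon$ this is negligible compared with
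$h^\beta+\sqrt{\log N/(Nh)}$. If $h_0$ is small, the denominator in \eqref{eq:dec} is
eventually at least $1/(2M)$.

Take $\gamma_0<\min\{\gamma,1/(2\beta+2)\}$. For $h\le N^{-\gamma_0}$, Lemma~\ref{l7}(a)
gives $\|\widetilde f_h-\E\widetilde f_h\|_\cC=O(\sqrt{\log N/(Nh)})$. For
$h>N^{-\gamma_0}$, Lemma~\ref{l3} bounds this norm by
$O(N^{-1/2+\varepsilon}/h)=O(h^\beta)$. \qed

\subsection{Proof of Theorem~\ref{th2}}

For $\varepsilon<\gamma_0/2$, we have $N^{-1/2+\varepsilon}=o(u_N(h))$. Expand both biases
in \eqref{eq:dec} to second order. Uniformly in $x$ and $h$,
\begin{equation}\label{eq:exp}
\widetilde\lambda_h(x)-\lambda(x)=h^2\Delta(x)
+\sigma(x)u_N(h)\frac{\xi(x,h)}{\|K\|_2\sqrt{f^*(x)}}+o\bigl(h^2+u_N(h)\bigr).
\end{equation}
Lemma~\ref{l7}(c) with $\cC'=\cC$ gives the upper bound. For the lower bound, cut $\cC$
into finitely many intervals on which $\Delta$ and $\sigma$ vary by at most $\varepsilon'$.
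Apply Lemma~\ref{l7}(c) on each interval with both signs, and let $\varepsilon'\to0$. The
last assertion follows because $\log(1/h)\sim\frac15\log N$. \qed

\subsection{Proof of Theorem~\ref{th3}}

We use the preceding results with a slightly larger $\gamma$ and a smaller $\gamma_0$. We
claim that, almost surely and uniformly for $x\in\cC$ and $h\in[ck_N/N,Ck_N/N]$,
\[
\#\{i\in\Lambda:|X_i-x|\le h\}=2Nh\varphi_X(x)(1+o(1)).
\]
For $h\ge N^{-1/4}$, this follows from Lemma~\ref{l3}. For smaller $h$, enclose
$\one_{[-1/2,1/2]}$ between two Lipschitz functions supported in $[-1,1]$ whose integrals
are arbitrarily close to $1$. Then apply Lemma~\ref{l7}(a), with bandwidth $2h$, to the
field $(X_i,1)$, which satisfies H1, H4 and \eqref{eq:dens}.

Consequently $\widehat h(x)\sim k_N/(2N\varphi_X(x))$ uniformly on $\cC$, and
Theorem~\ref{th1} gives the rate. On a short enough subinterval of $\cC$, $\widehat h(x)$
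is eventually within a factor $1\pm\varepsilon$ of a bandwidth that does not depend on $x$.
By Lemma~\ref{l7}(b), the limit in Lemma~\ref{l7}(c) therefore holds for
$\xi(x,\widehat h(x))$. Substitute $h=\widehat h(x)$ in \eqref{eq:exp}, and conclude as in
the proof of Theorem~\ref{th2}. \qed

\subsection{Proof of Theorem~\ref{th4}}

Write $h=h_N$.

\paragraph{Upper bounds.}
Put $t=Nh^{\beta+1}$, and take $R=\Lambda$ and $b=h$. We first show that
$\sup_x|S_\Lambda(K_{x,h})|=O_\PP(t)$, uniformly over the class.

Let $\kappa<1$. Up to logarithms, $t$ is $N$ raised to the power
\[
\frac\beta{2\beta+1}\quad(\cP,\ \kappa\le\tfrac12),\qquad
\frac{\beta+2\kappa-1}{2\beta+2\kappa}\quad(\cP,\ \kappa>\tfrac12),\qquad
\frac{\beta+\kappa}{2\beta+1+\kappa}\quad(\cP').
\]
Each exponent exceeds $\kappa/(1+\kappa)$. The first is larger than $1/3$, and for the
other two the inequality reduces to $(\beta-1)(1-\kappa)>0$ and $\beta(1-\kappa)>0$. So we
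can apply Lemma~\ref{l6} with $s\le tN^{-\eta}$, and it suffices to bound
$\max_k\omega_{\Lambda,k}$.

In the first case $t=\sqrt{Nh\log N}$, and Lemmas~\ref{l2}(c) and~\ref{l6}(b) with
$p=\log N$ give the bound. In the other two cases $t^2=Nh^{r(1-\kappa)}$, with $r=2$ and
$r=1$ respectively, and $r(1-\kappa)<1$. For a sufficiently large fixed $p$,
Lemmas~\ref{l2}(b) and~\ref{l6}(b) give
\[
\E\max_k\omega_{\Lambda,k}^p
\le C\Bigl\{\frac{(Nh)^{p/2}+s^p}h+t^p\sum_{j\ge1}j^{-\kappa p/2}\Bigr\}\le Ct^p .
\]

Let $\kappa=1$. By \eqref{eq:rep} and Lemma~\ref{l2}(a),
\[
\E\sup_xS_\Lambda(K_{x,h})^2\le\frac Ch\sum_k\int_{I_k}\Var S_\Lambda(g_{k,z})\,dz
\le CN\log^2N=Ct^2 .
\]

Let $\kappa>1$. Apply Lemma~\ref{l5} with $L=1$ and $m=Nh^\beta$, so that
$m^{-a}=h^{\beta+2}$. The supremum of the coupling error has mean at most
$CNm^{-a}/h=Ct$. For the starred sums, the previous display and Lemma~\ref{l2}(a), used in
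each block, give the bound $CNm^{1-a}=Ct^2$.

It remains to treat the denominator. By \eqref{eq:Z},
$N\|\widetilde H_h-\E\widetilde H_h\|_\cC\le Ch^{-1/2}\|Z^0_\Lambda\|_{L^2(J_0)}$. By
Lemma~\ref{l2}(a), the error is therefore $O_\PP(\sqrt{V/(Nh)})$, with $V=1$ for
$\kappa<1$ and $V=\log^2N$ for $\kappa=1$. For $\kappa>1$, the same bound holds for the
starred field with $V=m^{1-a}$, and the coupling adds $O_\PP(m^{-a}/h)$. All these terms
are $O_\PP(h^\beta)$. Now \eqref{eq:dec} proves (i).

\paragraph{A family of fields.}
Changing the unit of duration only changes the constants in the assumptions, so we may
assume $J\subset(0,1/2]$. Our durations lie in $[0,1]$ and $C_i=2$, so that $\delta_i=1$.

Choose scales $1\le m_1<\dots<m_G\le N$ with $m_{g+1}\ge2m_g$, and put
$Q_g=\prod_\ell\{0,\dots,q_\ell(m_g)-1\}$. Choose a density $f_0$ on $[0,1]$ and functions
$\psi_g$ with integral zero. Let $(\zeta_j)_{j\in\mathbb Z^D}$ be i.i.d.\ marks in
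$\{-1,0,1\}$, with $\PP(\zeta_j\ne0)=p$ and $\E\zeta_j=p\mu$. Let $(U_i)$ be i.i.d.\ uniform
variables independent of the marks.

For each $i$, let $g_i$ be the first $g$ such that $i-Q_g$ contains a nonzero mark. Let
$\zeta_i^\star$ be the lexicographically first nonzero mark in that box. Define $X_i$ as the
$U_i$-quantile of the density $f_0+\zeta_i^\star\psi_{g_i}$, or of $f_0$ if there is no such
$g$. These functions will be nonnegative in each case below. The field is stationary. With
$|Q_0|=0$, put
\[
\pi_g=\PP(g_i=g)=(1-p)^{|Q_{g-1}|}-(1-p)^{|Q_g|},\qquad
W_g=\int_0^1\Bigl|\int_0^x\psi_g\Bigr|dx .
\]
The marginal density is $f_0+\mu\sum_g\pi_g\psi_g$. The $X_i$ are independent given the
marks, so the pair densities are at most
$2\|f_0\|_\infty^2+2\sum_g\pi_g\|\psi_g\|_\infty^2$.

Define $X_i'$ in the same way, using only the boxes with $q_\ell(m_g)\le r$. The family
$(X_i')_{i_\ell\ge r}$ is independent of $(X_i)_{i_\ell\le0}$. The $L^1$ distance between two
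quantile functions equals that between the distribution functions. So \eqref{eq:tau} gives
$\tau_\ell(r)\le2\sum_{g:\,q_\ell(m_g)>r}\pi_gW_g$. Since $q_\ell(m)>r$ implies
$m^{-a}\le Cr^{-\theta_\ell}$, H1 holds whenever
\begin{equation}\label{eq:H1}
\pi_gW_g\le Cm_g^{-a}\qquad(1\le g\le G).
\end{equation}

On balanced windows, the data involve at most $CN$ marks. In Cases 1--4 we give two mark
distributions for which the laws of these marks, and hence of the data, are within $1/3$
in total variation. The two hazards differ by at least a multiple of $h^\beta$ at a fixed
interior point $x_0$ of $\cC$. Le Cam's two-point argument \cite[Chapter 2]{Ts09} then
gives (ii). Kullback--Leibler bounds are converted by Pinsker's inequality, and $c$ is a
small constant.

Fix smooth even functions $\psi,\phi$ supported in $[-1,1]$, with
$|\psi|\le1=\psi(0)$, $\int\psi=0$ and $0\le\phi\le1=\phi(0)$. In Cases 1--3, $f_0=1$ and the
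perturbations are even about $x_0$. Hence $F(x_0)=x_0$ and $\lambda(x_0)=f(x_0)/(1-x_0)$.

\paragraph{Case 1: class $\cP$, $1/2<\kappa<1$.}
Take $G=1$, $m_1=h^{-2\kappa}$, $p=1/|Q_1|$, $\psi_1=\psi((\cdot-x_0)/h)$, and
$\mu\in\{0,ch^\beta\}$. Then $\pi_1\ge1/2$ and $W_1\le Ch^2=Cm_1^{-a}$. Both laws are in
$\cP$, and the hazards at $x_0$ differ by at least $ch^\beta/2$. The divergence between
the laws of the marks is at most $CNp\,c^2h^{2\beta}\le Cc^2$.

\paragraph{Case 2: both classes, $\kappa>1$.}
Take $G=1$, $m_1=Nh^\beta$, the same $\psi_1$, $\mu=1$, and $p\in\{0,c/N\}$. For $p=c/N$,
we have $\pi_1\asymp ch^\beta$ and $\pi_1W_1\le Ch^{\beta+2}=Cm_1^{-a}$. Both laws are in
$\cP$, and the hazards at $x_0$ differ by at least $\pi_1$. The total variation distance is
at most the probability that some relevant mark is nonzero, which is at most $Cc$.

\paragraph{Case 3: both classes, $\kappa=1$.}
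Let $\vartheta=2^{D+1}$, and let $G$ be the largest integer with $\vartheta^G\le h^{-1/2}$.
Take $\mu=1$, $p\in\{0,c/N\}$, and
\[
r_g=h\vartheta^{G+1-g},\qquad m_g=\frac{\sqrt N}{r_g},\qquad
\psi_g=\frac{r_g}h\,\phi\Bigl(\frac{\cdot-x_0}h\Bigr)-\phi\Bigl(\frac{\cdot-x_0}{r_g}\Bigr)\ge-1 .
\]
We have $m_G=o(N)$ and $|Q_g|-|Q_{g-1}|\ge m_g/2$. So $\pi_g\asymp cm_g/N$ when $p=c/N$.
Since $W_g\le Cr_g^2=CN/m_g^2$, \eqref{eq:H1} holds. Moreover,
\[
\sum_g\pi_g\frac{r_g}h\asymp\frac{cG}{h\sqrt N}\asymp ch^\beta .
\]
The $\beta$-H\"older norm of $\psi_g$ is at most $C(r_g/h)h^{-\beta}$, which gives H3. Also
$\sum_g\pi_g\|\psi_g\|_\infty^2\le Ch^{\beta-1}$, which gives H4. Since
$\psi_g(x_0)\ge r_g/(2h)$, the hazards are separated as required. The total variation
distance is at most $Cc$, as in Case 2.

\paragraph{Case 4: class $\cP'$, $\kappa<1$.}
Let $\phi_h=\phi((\cdot-x_0)/h)/(h\int\phi)$ and $\bar\pi=\frac h2\int\phi$. Take $G=1$,
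$m_1=h^{-\kappa}$, $\mu=1$, and
\[
f_0=\frac{1-\bar\pi\phi_h}{1-\bar\pi},\qquad\psi_1=\phi_h-f_0=\frac{\phi_h-1}{1-\bar\pi}.
\]
Choose the two values of $p$ for which $\pi_1=\bar\pi$ and $\pi_1=\bar\pi(1+ch^\beta)$. The
marginal densities are $1$ and $1+ch^\beta\bar\pi\psi_1$. They satisfy H3 and differ at
$x_0$ by a quantity of order $ch^\beta$, while the distribution functions differ by
$O(h^{\beta+1})$. Also $\pi_1W_1\le Ch=Cm_1^{-a}$. The two values of
$p=1-(1-\pi_1)^{1/|Q_1|}$ are of order $h^{1+\kappa}$, and their ratio is $1+O(ch^\beta)$.
So the divergence is at most $CNh^{1+\kappa}c^2h^{2\beta}=Cc^2$.

\paragraph{Case 5: class $\cP$, $\kappa\le1/2$.}
This is the classical bound for independent data. Use the densities
$1+ch^\beta\psi((\cdot-x_j)/h)$, with a number of order $1/h$ of disjoint bumps in $\cC$.
The hazards are pairwise at distance at least $ch^\beta$. The divergence of each sample from
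a uniform sample is at most $2c^2Nh^{2\beta+1}=2c^2\log N$. Fano's lemma
\cite[Chapter 2]{Ts09} gives (ii) for small $c$. \qed

\subsection{Proof of Theorem~\ref{th5}}

Multiplying all the $\theta_\ell$ by a common factor larger than one shrinks $\cP$ and
preserves balance. So we may assume $1/2<\kappa<1$. Extract windows $\Lambda_j$, of volumes
$N_j$, such that $h_j=N_j^{-1/(2\beta+2\kappa)}$ satisfies $h_{j+1}\le h_j/2$. Take $h_1$ so
small that $\cC$ contains disjoint intervals $[x_j-h_j,x_j+h_j]$.

For $e\in\{0,1\}^{\mathbb N}$, take independent mark fields as in Case~1. The $j$-th has
scale $m_j=h_j^{-2\kappa}$ and $\mu_j=ce_jh_j^\beta$. Let $X_i$ be the $U_i$-quantile of
\[
1+\sum_j\zeta^\star_{i,j}\,\psi\bigl((\cdot-x_j)/h_j\bigr),
\]
where $\zeta^\star_{i,j}=0$ if the corresponding box has no nonzero mark. The bumps are
disjoint, so H3 and H4 hold. As before,
$\tau_\ell(r)\le C\sum_{j:\,q_\ell(m_j)>r}m_j^{-a}\le Cr^{-\theta_\ell}$. Thus all these laws
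are in $\cP$.

Changing only $e_j$ changes $\lambda(x_j)$ by at least $ch_j^\beta/2$. It changes the law of
the data on $\Lambda_j$ by at most $1/3$ in total variation. Now draw the $e_j$ as
independent fair bits. Each event
$\{\|\lambda^\star_{N_j}-\lambda\|_\cC\ge ch_j^\beta/4\}$ then has probability at least
$1/3$. By Fatou's lemma, infinitely many of them occur with probability at least $1/3$. By
Fubini's theorem, the same holds for some fixed $e$. Since $2\kappa>1$, we have
$(N_j/\log N_j)^{\beta/(2\beta+1)}h_j^\beta\to\infty$, which proves the theorem. \qed

\end{document}
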